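# An Adaptive Dantzig Selector for Censored Regression Without the Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Dicker, and Zhao (2014) proved selection consistency and the oracle property for an adaptive Dantzig selector when a right-censored response follows a linear model of fixed dimension. We remove both the linear model and the fixed dimension. The response is required to be stochastically increasing in a sparse linear index, as in the accelerated failure time, Cox and transformation models, and censoring may depend on the covariates in an unknown way. We assume sub-Gaussian covariates, a Lipschitz and nondegenerate dependence on the index, and a quantitative identifiability condition. The covariate distribution need not be elliptical or known. With $s$ of $p$ predictors active and $s\log(np)/n$ small, $O(\log n)$ closed-form Dantzig steps estimate the index direction at rate $\{s\log(np)/n\}^{1/2}$. They recover the true model once the normalized coefficients exceed a multiple of $[\{s+\log(np)\}/n]^{1/2}$. For a fixed true model and under continuity conditions, a refit is root-$n$ normal, with the limit it would have if that model were known.

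*Key words and phrases:* Censored regression, Dantzig selector, oracle property, single-index model, transformation model.

## 1. Introduction

A list of genes associated with survival should not depend on the time scale chosen by the analyst, or on whether the hazards happen to be proportional. Yet guarantees for variable selection with censored data are usually tied to one model. Examples are Bradic, Fan, and Jiang (2011) for the Cox model and Jacobson and Zou (2024) for the Tobit model. For the censored linear model, Li, Dicker, and Zhao (2014), hereafter LDZ, combined Buckley–James imputation with an adaptive form of the Dantzig selector of Candès and Tao (2007). They established selection consistency and the oracle property for fixed $p$, given a root-$n$ consistent initial estimator. They left open both diverging $p$ and other estimating equations. Recent rank-based selectors, such as that of Seon et al. (2026), retain the linear model.

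A monotone index model contains all these specifications. Han (1987) estimated it by maximum rank correlation. Khan and Tamer (2007) extended that method to transformation models with covariate-dependent censoring; see also Song et al. (2007). For uncensored data, Han et al. (2017) and Fan et al. (2020) allowed growing dimension. These criteria are nonconvex, and the theory concerns a global optimum or a suitable local one. The estimating equations of Sun et al. (2019) allow general censoring in fixed dimension.

Methods with global computational guarantees mostly concern uncensored data. Many need a Gaussian or elliptical design (Li and Duan (1989); Plan and Vershynin (2016)), or a known design density (Yang, Balasubramanian, and Liu (2017)). The Isotron of Kalai and Sastry (2009) avoids this. The closest work we know is its sparse descendant, due to Dai et al. (2022), which assumes a monotone conditional mean and estimates the coefficients at rate $n^{-1/3}$ up to logarithms.

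We give a selector for the censored monotone index model that needs no initial estimator and runs in nearly linear time. Under conditions (C1)–(C3) of Section 4, it attains the estimation rate of uncensored Gaussian linear regression. When $s=O(\log p)$ it also attains the selection threshold of that model, up to a constant. These comparisons are for $p\ge n^2$. To our knowledge, no polynomial-time method was known to do this with an unknown link, an unknown non-elliptical design and covariate-dependent censoring. The larger model requires a stronger identifiability condition than the linear one. For fixed $p$, we therefore also give a single selector that is consistent under either our conditions or those of LDZ.

Several ingredients are borrowed. The pairwise comparison is that of Gehan (1965), and Khan and Tamer (2007) exploited the fact that censoring preserves its sign. Matching on an estimated index and differencing neighbors go back to Ahn and Powell (1993) and Yatchew (1997). Our estimating function is a stratified relative of those in Sun et al. (2019) and Balabdaoui, Groeneboom, and Hendrickx (2019). The update resembles iterative hard thresholding (Blumensath and Davies (2009)), the orthogonal steps of Dai et al. (2022), and the localized perceptron of Zhang, Shen, and Awasthi (2020). In linear regression, Ndaoud (2020) showed that hard thresholding removes the factor $\log p$ for strong signals. What we add is a stratification into blocks of constant size. It gives the censored score an exact linear representation, with curvature at every sparse candidate and negligible smoothing bias.

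Section 2 recalls the selector of LDZ and shows that it depends on the linear model. Section 3 defines our procedure, and Section 4 states its properties. Sections 5 and 6 treat tuning and optimality, and Section 7 lists the limitations. All proofs are in the Supplement that follows.

## 2. The Linear Model and the Dantzig Selector

We observe $X_i\in\mathbb R^p$, $Y_i^*=Y_i\wedge C_i$ and $\delta_i=I(Y_i\le C_i)$ for $i=1,\dots,n$. The triples $(X_i,Y_i,C_i)$ are iid, $Y_i$ and $C_i$ are independent given $X_i$, and $C_i=\infty$ is allowed. Write $\|v\|$ for the Euclidean norm and $\|v\|_0$ for the number of nonzero entries. Let $\bar v=v/\|v\|$, with $\bar 0=0$. The vector $v_J$ is $v$ with the entries outside $J$ set to zero, or deleted when we work in the submodel $J$.

### 2.1. Adaptive Dantzig selector

In the model $Y=X'\beta+\epsilon$, LDZ impute the responses by $\hat Y$, using an initial estimate $\hat\beta^{(0)}$, and solve

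$$\text{minimize }\sum_jw_j|\beta_j|\quad\text{subject to }|\mathbf X_{\cdot j}'P_n(\hat Y-\mathbf X\beta)|\le\lambda w_j,\quad j=1,\dots,p. \tag{2.1}$$

Here $\mathbf X$ is the design matrix, $P_n$ is the centering matrix, $w_j$ is a negative power of $|\hat\beta_j^{(0)}|$, and $\lambda=O(n^{1/2})$. Their oracle estimator is a Buckley–James refit on the selected variables.

### 2.2. Dependence on the model

Let the first covariate $X^{(1)}$ and a variable $V$ be independent and uniform on $(-1,1)$, and let $X^{(2)}=(X^{(1)})^2+V$. Take $Y=\exp(X^{(1)}+\epsilon)$, with an independent standard normal $\epsilon$ and no censoring. The second covariate is irrelevant. However, the two covariates are uncorrelated and each is positively correlated with $Y$, so both least squares coefficients have positive limits. With least squares as the initial estimate, every feasible point of (2.1) lies within $O_p(n^{-1/2})$ of that estimate. The irrelevant covariate is thus selected with probability tending to one. Our conditions cover this example.

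## 3. Adaptive Dantzig Selector for Censored Index Models

Suppose that

$$P(Y\le y\mid X)=F(y,X'\beta_0),\qquad\|\beta_0\|=1, \tag{3.1}$$

where $F(y,t)$ is unknown and nonincreasing in $t$. Put $A=\{j:\beta_{0j}\ne0\}$, $s=|A|$ and $L=\log(np)$. The normalization of $\beta_0$ does not affect $A$.

### 3.1. A stratified estimating function

Given $b\in\mathbb R^p$, sort the subjects by $X_i'b$, breaking ties by label. Cut the list into consecutive blocks of a fixed size $K$, and discard any remainder. Let $\mathcal P(b)$ be the set of unordered pairs that share a block. Define

$$\xi_{ij}=\delta_iI(Y_i^*\le Y_j^*)-\delta_jI(Y_j^*\le Y_i^*),\qquad U(b)=\frac1n\sum_{\{i,j\}\in\mathcal P(b)}\xi_{ij}(X_j-X_i).$$

This is the Gehan score stratified by the fitted index. It is unchanged by strictly increasing transformations of time.

### 3.2. The selector

Let $[u]$ be $u$ with each entry rounded away from zero to a multiple of $n^{-1/2}$. Fix a step size $\gamma$ and a constant $B$, and set $\lambda=B(L/n)^{1/2}$. Start at $u=0$. At each step, compute $y=u+\gamma U([u])$ and $w_j=I(|y_j|<\lambda)$, and solve

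$$\text{minimize }\sum_jw_j|\beta_j|\quad\text{subject to }|\gamma U_j([u])-(\beta_j-u_j)|\le\lambda w_j,\quad j=1,\dots,p. \tag{3.2}$$

The solution is $y_S$, where $S=\{j:|y_j|\ge\lambda\}$. Replace $u$ by $\overline{y_S}$. Let $\hat\beta$ be the result of $\lceil B\log n\rceil$ steps, and select

$$\hat A=\Big\{j:|\hat\beta_j|\ge B'\{(\|\hat\beta\|_0+L)/n\}^{1/2}\Big\}. \tag{3.3}$$

Each step uses the whole sample and costs $O(np+n\log n)$ operations. The value of $s$ is not needed.

## 4. Theoretical Results

Let $r_b=\beta_0-(\bar b'\beta_0)\bar b$ be the part of $\beta_0$ orthogonal to $b$. We assume the following for some $\kappa\in(0,1]$, some $\tau$, and some interval $\mathcal I$.

**(C1)** For all $y$ and $t<t'$, $\;0\le F(y,t)-F(y,t')\le(t'-t)/\kappa$. For $t<t'$ in $\mathcal I$,
$$\int_{(-\infty,\tau]}\{F(y,t)-F(y,t')\}\,F(dy,t)\ge\kappa(t'-t).$$

**(C2)** $E\exp\{\kappa(X'v)^2\}\le2$ for every unit vector $v$.

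**(C3)** With $G=I(X'\beta_0\in\mathcal I,\ C\ge\tau)$, for every $b$ and every measurable function $m$,
$$P\{G=1,\ |X'r_b-m(X'b)|\ge\kappa\|r_b\|\}\ge\kappa.$$

To illustrate (C1), let $H(Y)=\sigma X'\beta_0+\epsilon$, where $H$ is continuous and strictly increasing, $\sigma>0$ is fixed, and $\epsilon$ is independent of $X$ with a bounded density. For an independent copy $\tilde\epsilon$, the integral equals $P\{0\le\epsilon-\tilde\epsilon<\sigma(t'-t),\ \epsilon\le H(\tau)-\sigma t\}$. Suppose $\mathcal I$ is bounded and $P\{\epsilon\le H(\tau)-\sigma\sup\mathcal I\}>0$. Cutting a bounded interval of positive probability into cells of length $\sigma(t'-t)$ and applying the Cauchy–Schwarz inequality gives (C1) for some $\kappa$.

Condition (C3) says that a wrong index cannot reproduce the right one. It holds for some $\kappa$ if $P(G=1)$ is bounded below, (C2) holds, and the two-dimensional orthogonal projections of $X$ have densities bounded by a constant $D$. Indeed, for orthonormal $b,v$ and all $R,e>0$,
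$$P\{|X'v-m(X'b)|<e\}\le P(|X'b|>R)+4DRe.$$
Any sub-Gaussian vector plus independent $N(0,I)$ noise has such projections. A positive definite covariance cannot replace (C3). If one covariate is the cube of another, (3.1) does not identify which of them is active.

Throughout, $K=\lceil8/\kappa\rceil$, $\gamma=\kappa^2/(16K)$ and $c_1=\kappa^4/64$. Constants denoted by $c$, and those implicit in $\lesssim$, are positive and depend only on $\kappa$.

### 4.1. The conditional mean of the estimating function

Write $Z_i=(X_i,C_i)$.

**Lemma 1.** *Under (C1), there are symmetric weights $\omega_{ij}=\omega(Z_i,Z_j)\in[0,2/\kappa]$, with $\omega_{ij}\ge\kappa$ when $G_i=G_j=1$, such that for every $b$,*
$$E\{U(b)\mid Z_1,\dots,Z_n\}=M(b)\beta_0,\qquad M(b)=\frac1n\sum_{\{i,j\}\in\mathcal P(b)}\omega_{ij}(X_j-X_i)(X_j-X_i)'.$$

Subjects in a block have nearly equal fitted indices, so $M(b)b$ is small and $U(b)$ is close to $M(b)r_b$. The next lemma shows that this vector points toward $\beta_0$, even when $b$ is far from $\beta_0$.

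**Lemma 2.** *Under (C1) and (C3), for each fixed $b$, $\;r_b'M(b)r_b\ge c_1\|r_b\|^2$ with probability at least $1-2e^{-cn}$.*

### 4.2. Selection consistency

**Proposition 1.** *Assume (C1)–(C3). There are $B$ and $c$, depending only on $\kappa$, with the following property. Let $x\ge1$ and $sL+x\le cn$, and let $s_1$ be the number of $j\in A$ with $|\beta_{0j}|<B\lambda$. With probability at least $1-e^{-x}-e^{-cn}$,*
$$\|\hat\beta-\beta_0\|^2\lesssim\frac{s+s_1\log(np)+x}{n}. \tag{4.1}$$
*If $s_1=0$, then on the same event $|\operatorname{supp}(\hat\beta)\,\triangle\,A|\lesssim(s+x)/L$.*

The logarithm is paid only for weak coefficients. When there are none, the error is $O_p\{(s/n)^{1/2}\}$, the parametric rate for a known support.

**Proposition 2 (Consistency of model selection).** *Assume (C1)–(C3). There are $B'$ and $B''$, depending only on $\kappa$, such that $P(\hat A=A)\ge1-2/n$ whenever*
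$$\min_{j\in A}|\beta_{0j}|\ge B''\Big\{\frac{s+\log(np)}{n}\Big\}^{1/2}. \tag{4.2}$$

For fixed nonzero coefficients, as in LDZ, condition (4.2) holds for large $n$ whenever $\log p=o(n)$.

### 4.3. Oracle property

One may refit the selected variables by any method. The following refit is valid in model (3.1). Keep only the covariates in $\hat A$. Run the iteration (3.2) on the first $\lfloor n/2\rfloor$ subjects, obtaining $u$. Compute $U$ from the remaining $n_2$ subjects. Let $\hat M$ have $j$th column $n_2^{1/4}\{U(u)-U(u+n_2^{-1/4}e_j)\}$, where $e_j$ is the $j$th coordinate vector. Put
$$\hat\Omega=\hat M+uu',\qquad\check\beta=u+\hat\Omega^{-1}U(u),$$
with $\check\beta=u$ if $\hat\Omega$ is singular, and with zeros outside $\hat A$. Let $\hat\Lambda=n_2^{-1}\sum_\ell Q_\ell Q_\ell'$, where $Q_\ell$ is the contribution of block $\ell$ to $n_2U(u)$.

**(C4)** The set $A$, the vector $\beta_{0A}$ and the law of $(X_A,Y,C)$ do not vary with $n$. The vector $X_A$ has a Lebesgue density, and $F$ and $\partial F/\partial t$ are continuous on $\mathbb R^2$.

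**Proposition 3 (Oracle property).** *Assume (C1)–(C3) and (4.2), with $\kappa$ fixed.*

*(i) With probability at least $1-2/n$, any refit on $\hat A$ equals the same refit on $A$. It therefore inherits any limit law of the latter.*

*(ii) Under (C4), there are matrices $\Omega$ and $\Lambda$, determined by $K$ and the law of $(X_A,Y,C)$, such that $\Omega$ is positive definite and*
$$n_2^{1/2}(\check\beta_A-\beta_{0A})\to N(0,\Omega^{-1}\Lambda\Omega^{-1})$$
*in distribution. Moreover, $\hat\Omega\to\Omega$ and $\hat\Lambda\to\Lambda$ in probability.*

If the linear model is correct and the submodel $A$ satisfies the conditions of LDZ, part (i) gives the Buckley–James refit exactly the limit in their Proposition 3, now for $\log p=o(n)$. If the Cox model is correct, the same applies to the partial likelihood refit. Part (ii) needs neither model, and it places no smoothness condition on the censoring law.

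### 4.4. Retaining the linear theory

Some designs identify a linear model but violate (C3). For fixed $p$ these can be retained. Let $\tilde u$ be the oracle adaptive Dantzig estimator of LDZ scaled to unit length, or zero if that estimator is zero or undefined. Set
$$\tilde A=\begin{cases}\{j:|\tilde u_j|\ge n^{-1/8}\},&\text{if }\|U([\tilde u])\|_\infty\le n^{-1/4},\\ \hat A,&\text{otherwise.}\end{cases}$$

**Corollary 1.** *Let $p$ and the coefficients be fixed. Then $P(\tilde A=A)\to1$ in each of the following cases.*

*(a) The linear model holds with bounded, possibly nonrandom, covariates and a bounded error density, and the estimator of LDZ is root-$n$ consistent and selection consistent, as it is under their conditions.*

*(b) Model (3.1) and (C1)–(C3) hold.*

A Buckley–James refit on $\tilde A$ thus has the oracle property of LDZ under their hypotheses. The selection remains consistent in case (b), where theirs can fail.

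## 5. Tuning Parameter Selection

All tuning constants depend on $\kappa$ alone, and (C1)–(C3) remain true when $\kappa$ is decreased. Given any $a_n\to\infty$, one can let $\kappa=\kappa_n$ decrease so slowly that $B''\le a_n$ for large $n$. The resulting selector uses no knowledge of the distribution. By Proposition 2, it is consistent whenever (C1)–(C3) hold for some fixed $\kappa$ and (4.2) holds with $a_n$ in place of $B''$. Our constants are conservative, and we prove nothing about cross-validated choices.

## 6. Comparison with the Gaussian Linear Model

The uncensored model with $X\sim N(0,I)$ and $Y\mid X\sim N(X'\beta_0,1)$ satisfies (C1)–(C3) with an absolute $\kappa$. Lower bounds for it therefore apply here. The Kullback–Leibler divergence between the samples generated by $\beta$ and $\tilde\beta$ is $n\|\beta-\tilde\beta\|^2/2$.

Let $s\ge2$. Fix $s-1$ active coefficients, and place one more, of size $\theta$, at an unknown position. By Fano's inequality, the worst-case error probability of any selector is at least $1-(n\theta^2+\log2)/\log(p-s+1)$. Hence (4.2) has the optimal order when $p\ge n$ and $s=O(\log p)$.

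Likewise, the sparse packing argument of Raskutti, Wainwright, and Yu (2011) gives the lower bound $s\log(p/s)/n$, up to a constant, for the squared error. One coordinate is reserved to normalize the vectors. This matches (4.1) when $p\ge n^2$.

## 7. Discussion

When $s$ is much larger than $\log p$, we obtain a vanishing fraction of selection errors at signal level $(L/n)^{1/2}$. Exact recovery is proved only under (4.2), and we do not know whether its term $s/n$ is necessary. The refit $\check\beta$ is not claimed to be efficient, although Proposition 3(i) transfers the limit of any efficient estimator available for the true submodel. Condition (C1) bounds the overall signal-to-noise ratio above and below. Condition (C3) excludes finitely supported designs of fixed dimension $p\ge2$, for which the direction in (3.1) is generally not identified. Finally, we have not studied numerical performance.

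## Supplement: Proofs

### S1. Proof of Lemma 1

Condition on the $Z$'s. Put $t_i=X_i'\beta_0$, $C_{ij}=C_i\wedge C_j$ and $\Delta(y)=F(y,t_i)-F(y,t_j)$. Then
$$\xi_{ij}=I(Y_i\le Y_j\wedge C_{ij})-I(Y_j\le Y_i\wedge C_{ij}).$$
If $Y_j$ were replaced by an independent copy of $Y_i$, the mean would be zero by symmetry. Subtracting that mean gives
$$E\xi_{ij}=E\{\Delta(Y_i-)I(Y_i\le C_{ij})+\Delta(Y_i\wedge C_{ij})\}. \tag{S.1}$$
Let $\omega_{ij}=E\xi_{ij}/(t_j-t_i)$ if $t_i\ne t_j$, and $\omega_{ij}=\kappa$ otherwise. This is symmetric in $i$ and $j$. For $t_i<t_j$, both terms in (S.1) lie in $[0,(t_j-t_i)/\kappa]$. If also $G_i=G_j=1$, the mean of the second term is at least the integral in (C1). Summing over pairs proves the lemma. ∎

### S2. Proof of Lemma 2

We may assume that $r_b\ne0$ and that $n$ is large. Put $T_i=X_i'b$, $V_i=X_i'\bar r_b$ and
$$\pi(T)=\inf_{q\in\mathbb Q}P(|V-q|\ge\kappa\mid T,G=1).$$
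Applying (C3) to measurable near-minimizers gives $E\{G\pi(T)\}\ge\kappa$. By Hoeffding's inequality, $\sum_iG_i\pi(T_i)\ge\kappa n/2$ except with probability $e^{-cn}$.

Condition on all $(T_i,G_i)$, on this event. The blocks are now fixed and the $V_i$ are independent. Among subjects with $G_i=1$, at most $n/K+K\le\kappa n/4$ are discarded or have no block-mate with $G_j=1$. Give each of the others such a block-mate $j(i)$.

Approximating $V_{j(i)}$ by a rational number shows that $|V_i-V_{j(i)}|\ge\kappa/2$ has conditional probability at least $\pi(T_i)$. The number of these events therefore has conditional mean at least $\kappa n/4$. It is a sum of independent block counts in $[0,K]$, so it is at least $\kappa n/8$ except with probability $e^{-cn}$. Each pair is counted at most twice. Hence
$$\bar r_b'M(b)\bar r_b\ge\frac\kappa{16}\cdot\kappa\cdot\frac{\kappa^2}4=c_1.\qquad∎$$

### S3. Uniform bounds

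Let $k=\lfloor c_0n/L\rfloor$, where $c_0$ is a small constant depending on $\kappa$. Let $\mathcal B$ consist of $0$ and all $b\in n^{-1/2}\mathbb Z^p$ with $1\le\|b\|\le2$ and $\|b\|_0\le k$. For $J\supseteq A$, define $\rho(b,J)>0$ by
$$n\rho(b,J)^2=n^{1/2}\|(b-\beta_0)_A\|_1+L\|b_{A^c}\|_0+L|J\setminus A|+s+x.$$

**Lemma 3.** *Assume (C1)–(C3), $x\ge1$ and $sL+x\le cn$. With probability at least $1-e^{-x}-e^{-cn}$, the following hold for all $b\in\mathcal B$ and all $J\supseteq A$ with $|J|\le3k$:*

*(a) $v'M(b)v\le\|v\|^2/\gamma$ for every $v$ supported on $J$;*

*(b) $r_b'M(b)r_b\ge c_1\|r_b\|^2$;*

*(c) $\|\{U(b)-M(b)\beta_0\}_J\|+\|\{M(b)b\}_J\|\lesssim\rho(b,J)$.*

*Proof.* Taking $c$ small makes $n$ large and $s\le k$. For a fixed unit $v$, (C2) gives $P(\|\mathbf Xv\|^2>2n/\kappa)\le2^ne^{-2n}\le e^{-n}$. Take a $1/2$-net of the unit sphere on each support of size $\min(3k,p)$. Together these have at most $(5p)^{3k}\le e^{n/2}$ points. So, except with probability $e^{-n/2}$,
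$$\|\mathbf Xv\|^2\le8n\|v\|^2/\kappa\quad\text{whenever }\|v\|_0\le3k. \tag{S.2}$$
Within a block, $\sum_{i<j}(a_i-a_j)^2\le K\sum_ia_i^2$ for any numbers $a_i$. This and $\omega_{ij}\le2/\kappa$ give (a). Since $|\mathcal B|\le(5pn^{1/2})^k\le e^{c_0n}$, Lemma 2 gives (b) when $c_0$ is small.

For (c), fix $b\in\mathcal B$, a unit $v$ supported on $J$, and $1\le z\lesssim n$. Given the $Z$'s, $v'U(b)$ is a sum of independent block terms. Each is bounded in absolute value by $n^{-1}K\sum_{i\in\text{block}}|X_i'v|$. On (S.2), the squares of these bounds sum to $O(1/n)$. By Hoeffding's inequality,
$$|v'\{U(b)-M(b)\beta_0\}|\lesssim(z/n)^{1/2}$$
except with conditional probability $2e^{-z}$.

The ranges of $X_i'b$ over different blocks have disjoint interiors, so their lengths sum to at most $2\max_i|X_i'b|$. Therefore
$$|v'M(b)b|\lesssim n^{-1}\max_i|X_i'v|\,\max_i|X_i'b|. \tag{S.3}$$
By (C2), this is $\lesssim(\log n+z)/n\lesssim(z/n)^{1/2}$ except with probability $4e^{-z}$.

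Apply both bounds on a $1/2$-net of at most $5^{|J|}$ vectors $v$, with
$$z=x+6s+3\{n^{1/2}\|(b-\beta_0)_A\|_1+L\|b_{A^c}\|_0+L|J\setminus A|\}.$$
This satisfies $z\le6n\rho(b,J)^2\lesssim n$. Summing coordinate by coordinate,
$$\sum_{b\in\mathcal B}e^{-3n^{1/2}\|(b-\beta_0)_A\|_1-3L\|b_{A^c}\|_0}\le3^s\{1+4n^{1/2}(np)^{-3}\}^p\le2\cdot3^s,$$
$$\sum_{J\supseteq A}5^{|J|}e^{-3L|J\setminus A|}\le5^s\{1+5(np)^{-3}\}^p\le2\cdot5^s.$$
The total failure probability on (S.2) is at most $24\cdot15^se^{-6s-x}\le e^{-x}$. ∎

### S4. Proof of Proposition 1

Work on the event of Lemma 3. Until the last paragraph, implicit constants do not depend on $B$. We choose $B$ large and then $c$ small. Thus $\eta=B\{(s+x)/n\}^{1/2}$ and $\lambda s^{1/2}$ are as small as we wish. Put $a=\gamma c_1$.

Call a unit vector $u$ *regular* if its nonzero entries are at least $\lambda/2$ in absolute value and $u'\beta_0\ge a/2$. The last inequality is equivalent to $\|u-\beta_0\|^2\le2-a$.

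Consider one step from a vector $u$ that is zero or regular. Write $d=\|u-\beta_0\|$, $b=[u]$, $r=r_b$ and $M=M(b)$. For large $B$ we have $\|u\|_0\le4/\lambda^2\le k$, so $b\in\mathcal B$. Projection onto the unit ball is nonexpansive, so
$$\|\bar b-u\|\le\|b-u\|\le(\|u\|_0/n)^{1/2}.$$

*Step 1: the noiseless update.* Let $J$ consist of $A\cup\operatorname{supp}(u)$ and $N\le k$ further indices, and put $\rho=\rho(b,J)$. Then $\|\bar b-u\|\le\rho$. We also have $\|u_{A^c}\|_0\le4d^2/\lambda^2$ and $n^{1/2}\|(b-\beta_0)_A\|_1\le(ns)^{1/2}d+s$. Since $L/(n\lambda^2)=B^{-2}$,
$$\rho^2\le d\Big(\frac sn\Big)^{1/2}+\frac{2s+x}{n}+\frac{8d^2+N\lambda^2}{B^2}\le\frac{9d^2+N\lambda^2}{B^2}+3\eta^2. \tag{S.4}$$

Let $\Pi=I-\bar b\bar b'$ and $y^*=\bar b+\gamma\Pi(Mr)_J$. We have $M\beta_0=Mr+(\bar b'\beta_0)M\bar b$. Both $r$ and $\bar b$ are supported on $J$, so $\bar b'(Mr)_J=r'(M\bar b)_J$. Lemma 3(c) now gives
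$$\|y_J-y^*\|\lesssim\rho. \tag{S.5}$$
The $J\times J$ submatrix of $M$ is positive semidefinite with norm at most $1/\gamma$. Hence $\gamma\|(Mr)_J\|^2\le r'Mr$ and $\gamma\|(Mr)_J\|\le\|r\|\le1$. Since $\Pi(\bar b-\beta_0)=-r$, Lemma 3(b) yields
$$\|y^*-\beta_0\|^2\le\|\bar b-\beta_0\|^2-\gamma r'Mr\le\|\bar b-\beta_0\|^2-a\|r\|^2. \tag{S.6}$$
In particular,
$$\|y_J-\beta_0\|\lesssim d+\rho. \tag{S.7}$$

*Step 2: few false variables enter.* Let $S'=S\setminus\{A\cup\operatorname{supp}(u)\}$. Take the further indices in $J$ to be $N=\min(|S'|,k)$ members of $S'$. Each has $|y_j|\ge\lambda$ and $\beta_{0j}=0$. By (S.4) and (S.7),
$$\lambda N^{1/2}\lesssim d+\eta+\lambda N^{1/2}/B.$$
For large $B$, this gives $\lambda N^{1/2}\lesssim d+\eta\lesssim1$. Thus $N\lesssim n/(B^2L)$, and so $N<k$. It follows that $J\supseteq S$ and
$$\rho\lesssim d/B+\eta. \tag{S.8}$$

*Step 3: the direction improves.* Suppose $u$ is regular. Then $\bar b'\beta_0\ge a/2-\rho\ge a/4$, and
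$$\|r\|^2=\|\bar b-\beta_0\|^2(1+\bar b'\beta_0)/2\ge\|\bar b-\beta_0\|^2/2.$$
Also $1\le\|y^*\|\le2^{1/2}$, so normalizing $y^*$ cannot move it away from $\beta_0$. By (S.6),
$$\|\overline{y^*}-\beta_0\|\le(1-a/4)(d+\rho). \tag{S.9}$$
If instead $u=0$, then $\beta_0'y^*\ge a$ and $\|y^*\|\le1$, so
$$\|\overline{y^*}-\beta_0\|^2\le2-2a. \tag{S.10}$$
In both cases, $\beta_0'y^*=\bar b'\beta_0+\gamma r'Mr\ge a/4$.

*Step 4: thresholding.* Put $y^\circ=y^*_{A\cup S}$. It has the same positive inner product with $\beta_0$ as $y^*$, and no larger norm. So $\|y^\circ\|\ge a/4$ and $\|\overline{y^\circ}-\beta_0\|\le\|\overline{y^*}-\beta_0\|$. By (S.5),
$$\|y_S-y^\circ\|\lesssim\rho+\lambda|A\setminus S|^{1/2}.$$
If $j\in A\setminus S$ and $|\beta_{0j}|\ge B\lambda$, then $|y_j-\beta_{0j}|\ge(B-1)\lambda$. Hence (S.7) gives $\lambda|A\setminus S|^{1/2}\lesssim\lambda s_1^{1/2}+(d+\rho)/B$. With (S.8),
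$$\|y_S-y^\circ\|\lesssim d/B+\eta+\lambda s_1^{1/2}.$$
The right side is small, so $0<\|y_S\|\le2$. The next iterate $u_+=\overline{y_S}$ is therefore a unit vector whose nonzero entries are at least $\lambda/2$ in absolute value. The inequality $\|\bar v-\bar w\|\le2\|v-w\|/\|w\|$ gives
$$\|u_+-\beta_0\|\le\|\overline{y^*}-\beta_0\|+O(d/B+\eta+\lambda s_1^{1/2}).$$
If $u=0$, (S.10) shows that $u_+$ is regular. If $u$ is regular, (S.8) and (S.9) give, for large $B$,
$$\|u_+-\beta_0\|\le(1-a/8)\,d+O(\eta+\lambda s_1^{1/2}), \tag{S.11}$$
and $u_+$ is again regular when $c$ is small.

Iterating (S.11) gives $\|\hat\beta-\beta_0\|\lesssim n^{-1/2}+\eta+\lambda s_1^{1/2}$. Since $B$ depends only on $\kappa$, this is (4.1). If $s_1=0$, every index in $\operatorname{supp}(\hat\beta)\triangle A$ contributes at least $\lambda^2/4$ to the squared error. This proves the last assertion. ∎

### S5. Proof of Proposition 2

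Since $\|\beta_0\|=1$, condition (4.2) implies $sL\le n/B''^2$. For large $B''$, Proposition 1 thus applies with $x=\log n$ and $s_1=0$. Put $\mu=\{(s+L)/n\}^{1/2}$. With probability at least $1-2/n$, we have $\|\hat\beta-\beta_0\|\le D\mu$ and $\|\hat\beta\|_0\le D^2s$, for some $D\ge1$ depending only on $\kappa$.

Take $B'=2D$ and $B''>2D^2+D$. Then $A\subseteq\operatorname{supp}(\hat\beta)$, so the threshold in (3.3) lies in $[2D\mu,2D^2\mu]$. In absolute value, entries outside $A$ are at most $D\mu$, and entries in $A$ exceed $2D^2\mu$. ∎

### S6. Proof of Proposition 3

Part (i) follows from Proposition 2. For part (ii), we may therefore replace $\hat A$ by $A$ and work in $\mathbb R^s$. Proposition 1, applied to the first half with $p=s$, gives $u-\beta_0=O_p(n^{-1/2})$. The halves are independent, so it suffices to treat an arbitrary deterministic sequence of unit vectors $u=\beta_0+O(n^{-1/2})$. From here on, $n$ denotes $n_2$.

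*Step 1: a law of large numbers for blocks.* Let $Z_1^\circ,\dots,Z_K^\circ$ be conditionally independent copies of $Z$, given a common value of $X'\beta_0$. Let $\psi$ be continuous on $\{\mathbb R^s\times(-\infty,\infty]\}^K$ and bounded by a multiple of $1+\sum_l\|x_l\|^2$. We claim that, for deterministic $b_n\to\beta_0$, the average of $\psi$ over the blocks defined by $b_n$ tends in probability to $E\psi(Z_1^\circ,\dots,Z_K^\circ)$.

We may take $\|b_n\|=1$. By truncation, (C2) and the Stone–Weierstrass theorem, it suffices to treat $\psi=\prod_l\varphi_l(z_l)$, where each $\varphi_l$ is continuous, compactly supported and bounded by one. Given $T_i=X_i'b_n$ for all $i$, the $Z_i$ are independent. Up to $o_p(1)$, we can thus replace $\varphi_l(Z_i)$ by $m_{ln}(T_i)=E\{\varphi_l(Z_i)\mid T_i\}$.

Let $m_l$ be the corresponding conditional mean for $\beta_0$. Given $e>0$, choose a continuous, compactly supported $g_l$, bounded by one, with $E|(m_l-g_l)(X'\beta_0)|<e$. For $h\in L^1(\mathbb R^s)$, let $R_bh(t)$ be the integral of $h$ over the hyperplane $x'b=t$. The map $R_b$ is a contraction into $L^1(\mathbb R)$. Also $R_bh$ is $L^1$-continuous in the unit vector $b$. This is clear for continuous $h$ of compact support, and follows in general by density.

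Let $f$ be the density of $X$ and $h_l(x)=E\{\varphi_l(Z)\mid X=x\}$. Then
$$E|(m_{ln}-g_l)(X'b_n)|=\big\|R_{b_n}[\{h_l(x)-g_l(x'b_n)\}f(x)]\big\|_1\to E|(m_l-g_l)(X'\beta_0)|<e.$$
So replacing each $m_{ln}$ by $g_l$ changes the block average by $O(e)$ in mean.

For any $e'>0$, only a bounded number of blocks have a range that is longer than $e'$ and meets the supports of the $g_l$. By uniform continuity, the block average is now $n^{-1}\sum_i\prod_lg_l(T_i)+o(1)$. This tends in probability to $E\prod_lg_l(X'\beta_0)$. Letting $e\downarrow0$ proves the claim.

*Step 2: the slope.* Under (C4), $\Delta(y)/(t_j-t_i)$ is an average of $-\partial F/\partial t$, which is bounded and continuous. The laws $F(\cdot,t)$ have no atoms and are weakly continuous in $t$. By (S.1), $\omega$ extends continuously to $t_i=t_j$. Such ties have probability zero in the sample, so we may use this extension.

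Step 1 gives $M(b_n)\to M_0$ in probability, with the same symmetric limit for every $b_n\to\beta_0$. The $Z_l^\circ$ share an index value, so $M_0\beta_0=0$. For a unit $v\perp\beta_0$, take $b_n=\beta_0+v/n$. Then $\bar r_{b_n}\to-v$, and Lemma 2 gives $v'M_0v\ge c_1$. Hence $\Omega=M_0+\beta_0\beta_0'$ is positive definite, and $\Omega^{-1}M_0=I-\beta_0\beta_0'$.

*Step 3: the noise.* Given the $Z$'s, the block scores $Q_\ell$ are independent, and $\|Q_\ell\|\le K\sum_{i\in\text{block}}\|X_i\|$. Their conditional first and second moments are continuous in the $Z$'s of the block. Indeed, they involve only probabilities of orderings among responses and between responses and censoring times, and $F$ is continuous.

By Step 1, the conditional covariance of $W(b_n)=n^{1/2}\{U(b_n)-M(b_n)\beta_0\}$ tends in probability to a fixed matrix $\Lambda$. Lyapunov's condition follows from (C2). Thus $W(b_n)\to N(0,\Lambda)$ in distribution.

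The conditional mean of a block score vanishes when its index values agree. So Step 1 also shows that the conditional mean of $\hat\Lambda$ tends to $\Lambda$. Its entries have conditional variances $O_p(1/n)$, and hence $\hat\Lambda\to\Lambda$ in probability.

*Step 4: conclusion.* By (S.3), $M(b_n)b_n=O_p(n^{-1}\log n)$. Therefore
$$U(b_n)=\{M_0+o_p(1)\}(\beta_0-b_n)+n^{-1/2}W(b_n)+o_p(n^{-1/2}).$$
Taking $b_n=u$ and $b_n=u+n^{-1/4}e_j$ shows that $\hat\Omega\to\Omega$ in probability. Since $\beta_0'(u-\beta_0)=-\|u-\beta_0\|^2/2=O(1/n)$, we conclude that
$$n^{1/2}(\check\beta-\beta_0)=\Omega^{-1}W(u)+o_p(1).\qquad∎$$

### S7. Proof of Corollary 1

Put $b=[\tilde u]$. For large $n$, it is one of $O(n^{p/2})$ lattice points of norm at most two.

In case (a), condition on the $Z$'s. By Hoeffding's inequality, $U$ is within $O_p\{(\log n/n)^{1/2}\}$ of its conditional mean, uniformly over these points. If the coefficient vector is zero, that mean is zero and $\tilde u=0$ with probability tending to one. Then $\tilde A=\emptyset=A$.

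Otherwise, let $\beta_0$ be the direction of the coefficient vector. The representation in Lemma 1 holds with bounded weights, because the error density is bounded. By (S.3),
$$M(b)\beta_0=M(b)(\beta_0-b)+M(b)b=O_p(n^{-1/2}).$$
So, with probability tending to one, the first branch is used and thresholding $\tilde u$ returns $A$.

In case (b), the second branch is covered by Proposition 2. For the first, apply Lemma 3 with $x=\log n$ and $J=\{1,\dots,p\}$. Here $\rho(b,J)=O(n^{-1/4})$ uniformly on $\mathcal B$. Thus $\|U(b)\|_\infty\le n^{-1/4}$ implies $\|M(b)r_b\|=O(n^{-1/4})$, and Lemma 3(b) gives $\|r_b\|=O(n^{-1/4})$. Hence $\tilde u$ is within $O(n^{-1/4})$ of $\beta_0$ or $-\beta_0$, and thresholding at $n^{-1/8}$ returns $A$. ∎
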